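# ShORe: Shuffling Observed Rewards Is Enough for Bandit Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the greedy policy learns if, from time to time, all of its stored rewards are permuted at random among the arms and the true assignment is discarded. We call this algorithm **Sh**uffling **O**bserved **Re**wards (ShORe). Its analysis settles whether permanent exchanges of rewards can drive exploration, a possibility that Wang, Kveton and Karimzadehgan (2021) raised and left open. One parameter-free schedule gives polylogarithmic regret in every multi-armed bandit with non-constant light-tailed rewards and a unique best arm. We find the leading term exactly. After $M$ shuffles it is $\frac{\sigma_1^2M^2}{8\pi}\sum_i\Delta_i^{-1}$, where $\sigma_1^2$ is the variance of the best arm and the $\Delta_i$ are the gaps. For Gaussian arms with arbitrary variances there is a sharp threshold: shuffling at times $q^k$ gives subpolynomial regret if and only if $q\le2$. We also prove a $\tilde O(\mathrm{poly}(K)\sqrt n)$ gap-free bound for $K$ arms and $n$ rounds.

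## 1 Introduction

In a *multi-armed bandit* (Lai and Robbins, 1985; Lattimore and Szepesvári, 2020), an agent repeatedly pulls one of $K$ arms and collects a random reward from it. The simplest agent is *greedy*: it pulls the arm whose past rewards have the highest average. It can have linear regret, because a few unlucky rewards may remove the best arm from consideration forever.

The classical remedies add a confidence bonus to each average (Auer et al., 2002) or sample from a posterior (Thompson, 1933; Agrawal and Goyal, 2013). Both need a model of the noise. *Randomized exploration* instead perturbs the history and acts greedily on the result (Kveton et al., 2019a,b). CORe (Wang et al., 2021) takes the perturbations from a pool of the agent's own rewards, so that their scale adapts to the problem. It redraws a perturbation for every past reward in every round, and its analysis assumes Gaussian rewards with a common variance.

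Wang et al. close with two directions. One is to remove the common variance. The other is to exchange rewards among arms and leave them where they land. They report that such exchanges look promising in experiments, but give no analysis. The second direction lies outside the usual proof technique, which writes the agent's estimate as an accurate estimate plus a perturbation. After permanent exchanges, the accurate estimate no longer exists.

In this work, we study the most drastic form of the proposal. At prescribed times, ShORe applies a uniformly random permutation to *all* stored rewards. In between, it is greedy. Right after a shuffle, every arm has the same expected estimate, however much the agent had learned. Only the pull counts and the unlabeled collection of rewards survive. We prove that they are enough.

Our contributions are as follows. First, we determine the regret of ShORe, with its leading constant, for light-tailed rewards whose shapes and variances may differ across arms. Second, we determine how often the agent must shuffle in a Gaussian bandit: once per doubling of time is the threshold between polynomial and subpolynomial regret. Finally, we prove a finite-time gap-free bound of order $\sqrt n$. These results address both directions of Wang et al. for multi-armed bandits.

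## 2 Setting

We write $[K]=\{1,\dots,K\}$ and $x^+=\max\{x,0\}$. The notation $\tilde O$ hides factors polylogarithmic in $n$.

There are $K\ge2$ arms. Arm $i$ produces i.i.d. rewards from a distribution $P_i$ with mean $\mu_i$ and variance $\sigma_i^2$. In round $t$, the agent pulls arm $I_t$ and observes its reward $Y_t$. We label the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_K$, and we call $\Delta_i=\mu_1-\mu_i$ the *gap* of arm $i$. Let $N_i(t)$ be the number of pulls of arm $i$ in the first $t$ rounds. The *expected $n$-round regret* is
$$R(n)=\mathbb E[\hat R(n)],\qquad \hat R(n)=\sum_{i=2}^K\Delta_iN_i(n).$$

Besides the uniqueness of the best arm, we make two assumptions. Every $\sigma_i$ is positive. Every $P_i$ is *light-tailed*, meaning that $\int e^{c|y|}P_i(dy)<\infty$ for some $c>0$. The agent knows none of these quantities.

## 3 Shuffling Observed Rewards

### 3.1 Key Ideas and Informal Justification

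We call the collection of all observed rewards the *pool*, and the rewards stored with an arm its *hand*. Suppose that the pool has mean $v$ and variance $s^2$. A shuffle deals to an arm with $N_i$ pulls a hand whose average is roughly
$$v+s\,\xi/\sqrt{N_i},\qquad \xi\sim\mathcal N(0,1).$$
This has the spread of a posterior sample, but its center is the agent's average past reward.

Greedy play then tests the arms against this average. An arm with $\mu_i<v$ loses any lead after about $s\sqrt{N_i}/(v-\mu_i)$ pulls. An arm with $\mu_i>v$ tends to keep its lead until the next shuffle. So the average reward can rise substantially, but it can hardly fall.

Suppose that the average stalls at the mean of a suboptimal arm. Each shuffle deals the best arm a leading hand with probability about $1/2$. The stall therefore survives $k$ shuffles with probability about $2^{-k}$. If the $k$-th shuffle occurs at time $q^k$, the expected cost is $(q/2)^k$, which suggests a threshold at $q=2$.

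Once the best arm dominates the pool, $v\approx\mu_1$ and $s\approx\sigma_1$. Each shuffle then increases $\sqrt{N_i}$ by about $\sigma_1\xi^+/(2\Delta_i)$. This gives the leading constant.

### 3.2 The Algorithm

**Algorithm 1** Shuffling Observed Rewards (ShORe)

**Input:** shuffle times $t_1<t_2<\cdots$, where $t_1$ is a positive multiple of $K$.

For $t=1,2,\dots$:

1. If $t\le t_1$, set $I_t\leftarrow1+(t\bmod K)$. Otherwise, let $I_t$ be the arm $i$ whose hand $(\tilde Y_s:s<t,\ I_s=i)$ has the highest average. Break ties by any fixed order.
2. Pull $I_t$ and store $\tilde Y_t\leftarrow Y_t$.
3. If $t$ is a shuffle time, permute $(\tilde Y_1,\dots,\tilde Y_t)$ uniformly at random.

The permutation is never undone. The algorithm creates no rewards and rescales none, so its actions do not depend on the unit or origin of the rewards. If $t_k$ grows geometrically, all shuffles up to round $n$ take $O(n)$ swaps. CORe draws $\Theta(n^2)$ samples over the same horizon.

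Rounds $t_k+1,\dots,t_{k+1}$ form *epoch* $k$, whose length is $\ell_k=t_{k+1}-t_k$. We denote by $M=M(n)$ the number of shuffles before round $n$, so that $t_M<n\le t_{M+1}$.

## 4 Regret Analysis

A schedule is *regular with ratio $q\in[1,\infty)$* if $t_{k+1}/t_k\to q$ and $\ell_k/t_{k+1}\ge k^{-1/5}$ for all large $k$. The second condition is automatic when $q>1$.

We measure the chance of being dealt a poor hand by
$$\rho=\sup\ \mathbb P(X_1+\dots+X_N\le Na).$$
The supremum is over $N\ge1$, over $a\in\{\mu_2,\dots,\mu_K\}$, and over i.i.d. $X_1,\dots,X_N$ drawn from any mixture of the $P_i$ that have mean $a$. We always have $1/2\le\rho<1$ (Appendix A.1). For continuous symmetric reward distributions, $\rho=1/2$.

**Theorem 1.** *If the schedule is regular with ratio $q$ and $q\rho<1$, then*
$$R(n)=(1+o(1))\,\frac{\sigma_1^2\,M(n)^2}{8\pi}\sum_{i=2}^K\frac1{\Delta_i}.\tag{1}$$
*In particular, a regular schedule with $q=1$ satisfies (1) in every bandit of Section 2.*

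One such schedule is $t_1=K$ and $t_{k+1}=\lceil(1+1/\log(k+1))\,t_k\rceil$. It has $M(n)\sim\log n\log\log n$. The next theorem shows that the threshold $q=1/\rho$ is sharp for Gaussian rewards.

**Theorem 2.** *Let $P_i=\mathcal N(\mu_i,\sigma_i^2)$, with arbitrary positive variances, and let the schedule be regular with ratio $q>1$. Then*
$$R(n)=\begin{cases}(1+o(1))\,\dfrac{\sigma_1^2\log_q^2n}{8\pi}\displaystyle\sum_{i=2}^K\frac1{\Delta_i}&\text{if }q<2,\\[3mm] n^{1-\log_q2+o(1)}&\text{if }q\ge2.\end{cases}$$

Our last theorem holds at every horizon and does not depend on the gaps.

**Theorem 3.** *There are absolute constants $C_0$ and $C$ with the following property. For $n\ge3$ and $\kappa\ge1$, set*
$$\beta=C_0\kappa\log n,\qquad h=\frac1{1024K^4\beta^6},\qquad t_1=K\lceil1/h\rceil,\qquad t_{k+1}=t_k+\lceil ht_k\rceil.$$
*Suppose that for some $B>0$, unknown to the agent, every $P_i$ is $B^2$-sub-Gaussian, $\Delta_i\le B$ and $\sigma_i\ge B/\kappa$. Then*
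$$R(n)\le C\beta^{12}K^{13/2}B\sqrt n.$$

The three theorems are proved in Appendix A.2.

### 4.1 Discussion

To our knowledge, these are the first regret guarantees for exploration by permanent exchange. Unlike the guarantee for CORe, Theorem 1 needs no Gaussian noise, common variance, scale ratio or knowledge of the horizon. The assumptions of Wang et al., specialized to multi-armed bandits, are covered by Theorem 3 with $\kappa=4\sqrt{\log n}$.

Only the variance of the best arm appears in (1), because every hand is eventually dealt mostly from that arm's rewards. For Gaussian arms with a common variance, the leading term in Theorem 2 is the Lai–Robbins bound times $\log n/(16\pi\log^2q)$. For $q$ close to $2$, this factor is about $(\log n)/24$. It is the asymptotic price that ShORe pays for repeatedly forgetting which arm produced which reward.

ShORe is therefore not rate-optimal among all bandit algorithms. Likewise, Theorem 3 has the optimal dependence on $n$ up to logarithmic factors, but its dependence on $K$ is far from the minimax $\sqrt K$.

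### 4.2 Pull Counts

Since the estimates are erased, we analyze the counts. Let $N_{i,k}=N_i(t_k)$, and let $n_{i,k}=N_{i,k+1}-N_{i,k}$ be the number of pulls of arm $i$ in epoch $k$. Define
$$m_k=\frac1{t_k}\sum_iN_{i,k}\mu_i=\mu_1-\frac{\hat R(t_k)}{t_k},\qquad L_k=\sum_in_{i,k}(m_k-\mu_i)^+.$$
Thus $m_k$ is the average past reward without noise, and $L_k$ is the amount lost to below-average arms in epoch $k$. They satisfy
$$t_{k+1}(m_{k+1}-m_k)=\sum_in_{i,k}(\mu_i-m_k)\ge-L_k.\tag{2}$$

The first key lemma bounds the probability of a long stall. The base of the exponent is $\rho$, however many suboptimal arms the average has to pass.

**Lemma 4.** *For any regular schedule, $\mathbb P(m_k<\mu_1-\Delta_2/4)\le(\rho+o(1))^k$.*

The second says that a clearly above-average arm has been pulled nearly as often as any other arm.

**Lemma 5.** *In the setting of Theorem 3, let $B=1$, $n>t_1$ and $H=\beta^6K^{3/2}/h$. With probability at least $1-C/n$:*

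*(a) $L_k\le\beta^4\sqrt{Kt_k}$ for all $k\le M$.*

*(b) For all $k\le M+1$ and $i,j\in[K]$, if $\mu_j\ge m_k+H/\sqrt{t_k}$, then $N_{i,k}\le N_{j,k}+t_k/(8K^2)$.*

The lemmas are proved in Appendices A.3 and A.4.

## 5 Related Work

The closest work is CORe (Wang et al., 2021), from which we take the shared pool and the idea of permanent exchange. Bootstrapping each arm's own rewards can give linear regret, which Giro and PHE repair with pseudo-rewards (Kveton et al., 2019a,b). These methods retain the true history. Ensemble sampling (Lu and Van Roy, 2017) uses permanent perturbations, but it keeps many perturbed histories and never moves a reward to another arm. Janz et al. (2026) analyze it with $\Theta(d\log n)$ histories in dimension $d$.

Subsampling algorithms compare an arm with an equally large sample of the leading arm's rewards (Baransi et al., 2014; Chan, 2020; Baudry et al., 2020). Batch ensembles split each arm's rewards into groups (Cassel et al., 2025). Both rely on knowing which arm produced each reward.

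When the tails are light but otherwise unknown, logarithmic regret is impossible and slightly larger regret is attainable. The known methods use inflated bonuses or forced exploration (Ashutosh et al., 2021; Baudry et al., 2021; Gupta et al., 2026). Their rates are better than (1) by about one logarithmic factor. Theorem 1 covers these distributions, except constant ones, with no bonus and no forced pull after round $K$.

Greedy fails in general (Banihashem et al., 2023), although it can succeed when there are many arms (Bayati et al., 2020). The role of the pool mean in ShORe resembles that of an adaptive aspiration level in economics (Gilboa and Schmeidler, 1996; Karandikar et al., 1998). In Appendix A.4, we track the first time that the top index falls to a given level. This is a familiar device for index policies (Weber, 1992).

## 6 Conclusions

A greedy agent can explore by destroying the association between its actions and its rewards. We found the regret of this method with its exact leading constant, located the critical shuffling frequency for Gaussian rewards, and proved a gap-free bound.

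Our results concern complete shuffles in multi-armed bandits, and we report no experiments. We do not know whether shuffling works with least squares in a linear bandit. The analysis of one random exchange per round and the true dependence on $K$ in Theorem 3 also remain open.

## A Proofs

Appendix A.1 collects the tools. Appendix A.2 derives the theorems from Lemmas 4 and 5, and Appendices A.3 and A.4 prove those lemmas.

The positive constants $c$ and $C$ may change from line to line. They are absolute in the proofs of Theorem 3 and Lemma 5. Elsewhere they may depend on the bandit, the schedule and any fixed tolerance.

### A.1 Background

At the start of each epoch, we draw a fresh infinite i.i.d. sequence of rewards for every arm. The pulls in that epoch read from these sequences. Let $\mathcal F_k$ be generated by everything drawn before the $k$-th shuffle. The successive observed rewards of an arm are i.i.d., so concentration bounds apply to them after a union bound over their number.

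Let $v_k$ be the mean of the pool at time $t_k$, and let $\hat\mu_{i,k}$ be the average of the hand dealt to arm $i$ in shuffle $k$. Let $S_{i,k}(r)$ be the sum of the first $r$ centered rewards in the sequence of arm $i$ for epoch $k$. We drop the subscript $k$ when it is fixed. After $r$ pulls in the epoch, the *index* of arm $i$ is
$$U_i(r)=\frac{N_i\hat\mu_i+r\mu_i+S_i(r)}{N_i+r}.\tag{3}$$

**Sampling facts.** Consider a population of $T$ numbers with variance $s^2>0$ and third and fourth absolute central moments $\nu_3$ and $\nu_4$. Draw $N$ of them without replacement. Let $Z$ be $\sqrt N$ times the difference between the sample mean and the population mean.

- **(S1)** We have $\mathbb EZ=0$ and $\mathbb EZ^2=s^2(T-N)/(T-1)$. The expectation of any convex function of $Z$ is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). So Hoeffding's inequality applies, and $\mathbb EZ^4\le3\nu_4$.
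- **(S2)** If $N\le T/2$, the Kolmogorov distance between the law of $Z$ and $\mathcal N(0,s^2(1-N/T))$ is at most $C\nu_3/(s^3\sqrt N)$, with $C$ absolute (Höglund, 1978).
- **(S3)** Any centered variable $X$ with $\mathbb EX^2\ge c$ and $\mathbb EX^4\le C$ satisfies $\mathbb P(X\ge c')\ge c'$, where $c'>0$ depends only on $c$ and $C$. Indeed, Hölder's inequality gives $2\mathbb EX^+=\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$, and the Paley–Zygmund inequality applies to $X^+$.

Applying (S3) to normalized i.i.d. sums shows that $\rho<1$. The central limit theorem gives $\rho\ge1/2$.

**Good epochs.** Epoch $k$ is *$\beta$-good* if, for all $i$ and all $r\le\ell_k$,
$$|v_k-m_k|\le\frac\beta{\sqrt{t_k}},\qquad|\hat\mu_i-m_k|\le\frac\beta{\sqrt{N_i}},\qquad|S_i(r)|\le\beta\sqrt r.\tag{4}$$
In such an epoch, (3) gives
$$\Big|U_i(r)-\frac{N_im_k+r\mu_i}{N_i+r}\Big|\le\frac{2\beta}{\sqrt{N_i+r}}.\tag{5}$$

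**Lemma 6.** *Let epoch $k$ be $\beta$-good. Suppose that $\mu_j\ge m_k-x$ for some arm $j$ and $x\ge0$, and put $\gamma=x+2\beta/\sqrt{N_j}$. Then every pull in the epoch is made at an index of at least $m_k-\gamma$. Moreover, for every arm $i$,*
$$n_i(m_k-\mu_i)^+\le\gamma N_{i,k+1}+2\beta\sqrt{N_{i,k+1}}+\Delta_K.$$
*Hence $L_k\le\gamma t_{k+1}+2\beta\sqrt{Kt_{k+1}}+K\Delta_K$.*

*Proof.* By (5), the index of arm $j$ never falls below $m_k-\gamma$. This proves the first claim. If $n_i\ge1$, apply that claim and (5) just before the last pull of arm $i$, with $r=n_i-1$. We get
$$r(m_k-\mu_i)\le\gamma(N_i+r)+2\beta\sqrt{N_i+r}.$$
The last pull adds at most $\Delta_K$. Summing over the arms and using the Cauchy–Schwarz inequality bounds $L_k$. ∎

A regular schedule satisfies $t_{k+1}\le Ct_k$, $t_k\ge\exp(ck^{4/5})$ and $t_k=(q+o(1))^k$. We call the pool at time $t_k$ *typical* if its distribution function and its first four moments are within $t_k^{-1/3}$ of those of the mixture $\sum_i(N_{i,k}/t_k)P_i$. For large $k$, a typical pool has variance at least $c$ and fourth moment at most $C$. Let $G_k$ be the event that the pool is typical and epoch $k$ is $t_k^{1/100}$-good.

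**Lemma 7.** *For a regular schedule, $\mathbb P(G_k^c)\le C\exp(-t_k^c)$. For large $k$, on $G_k$, every pull in epoch $k$ is made at an index of at least $m_k-t_k^{-1/4}$, and $L_k\le Ct_k^{3/4}$.*

*Proof.* Write $t=t_k$. The event $G_k$ involves $O(t)$ rewards. Except with probability $C\exp(-t^c)$, they are all at most $t^{1/1000}$ in absolute value. Truncation at this level changes the first four moments by at most $C\exp(-t^c)$. Apply Hoeffding's inequality to the truncated rewards and their powers, the Dvoretzky–Kiefer–Wolfowitz inequality to each arm, and (S1) to the hands. A union bound over arms and sample sizes gives the first claim.

Let $x=t^{-1/3}$, and let $p$ be the fraction of past pulls made on arms with $\mu_j\ge m_k-x$. Then $m_k\le p\mu_1+(1-p)(m_k-x)$, so $p\ge x/(\Delta_K+x)$. One of these arms therefore has $N_j\ge ct^{2/3}$. Apply Lemma 6 to it. For large $k$, we have $\gamma\le t^{-1/4}$, and both remaining claims follow. ∎

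Put $k_0=\lceil k^{1/3}\rceil$. Since $t_u$ grows faster than any power of $u$, for large $k$ we have
$$\sum_{u\ge k_0}\mathbb P(G_u^c)\le e^{-k^2},\qquad\sum_{u\ge k_0}t_u^{-1/4}=o(1).\tag{6}$$
By (2) and Lemma 7, the total decrease of $m_u$ over the epochs $u\ge k_0$ in which $G_u$ holds is $o(1)$.

### A.2 Regret Bounds

#### Proof of Theorem 1

Fix an arm $i\ge2$ and $\delta\in(0,\Delta_i/2)$. The constants $N_0$ and $k_1$ below are chosen large, depending on $\delta$. We use $q\rho<1$ only at the end of Step 3.

*Step 1: the best arm takes over.* Let $J$ be the least index such that $G_k$ holds and $m_k\ge\mu_1-\Delta_2/4$ for all $k\ge J$. By Lemmas 4 and 7,
$$\mathbb P(J\ge k)\le(\rho+o(1))^k.$$
In particular, $J$ is almost surely finite.

For $k\ge J$, we have $N_{1,k}\ge3t_k/4$ and $m_k-\mu_i\ge3\Delta_i/4$. Lemma 6 with $j=1$ and $x=0$ gives $n_{i,k}\le Ct_k^{1/100}\sqrt{N_{i,k+1}}$. So $\sqrt{N_{i,k}}$ increases by at most $Ct_k^{1/100}$ in epoch $k$. Since $k\le Ct_k^{1/100}$,
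$$N_{i,k}\le2t_J+Ct_k^{1/25}\qquad\text{for all }k\ge J.\tag{7}$$
The same bound holds for every suboptimal arm.

Call epoch $k$ *clean* if $k\ge k_1$, the pool is typical, and $t_k-N_{1,k}\le t_k^{1/3}$. This event belongs to $\mathcal F_k$. Let $J'$ be the first $k\ge k_1$ with $t_k\ge t_J^4$. By (7), all epochs $k\ge J'$ are clean, and $N_{i,J'}\le Ct_J$.

*Step 2: one epoch.* Define
$$Z_k=\sqrt{N_{i,k}}\,(\hat\mu_{i,k}-v_k),\qquad W_k=1+\sup_{r\ge0}\big(|S_{i,k}(r)|-\delta r\big).$$
The law of $W_k$ does not depend on $k$. It has a finite mean because $P_i$ is light-tailed.

Let $k\ge J'$. By (4) and (5), both $\mu_1$ and the index of arm 1 are within $Ct_k^{-0.49}$ of $v_k$ throughout the epoch. Also $N_{i,k}\le t_k^{1/3}$. Consider any moment at which arm $i$ has been pulled $r$ times in the epoch. By (3), for large $k_1$, the quantity
$$(N_{i,k}+r)\,\big(U_i(r)-\text{current index of arm }1\big)$$
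differs from $\sqrt{N_{i,k}}Z_k-r\Delta_i$ by at most $1+\delta r+|S_{i,k}(r)|\le W_k+2\delta r$.

This quantity is nonnegative just before each pull of arm $i$, and nonpositive just before each pull of arm 1. Arm 1 is pulled in the epoch, because epoch $k+1$ is clean and $\ell_k>t_{k+1}^{1/3}$. Therefore
$$\frac{\sqrt{N_{i,k}}\,Z_k^+-W_k}{\Delta_i+2\delta}\le n_{i,k}\le1+\frac{\sqrt{N_{i,k}}\,Z_k^++W_k}{\Delta_i-2\delta}.\tag{8}$$

In clean epochs, the pool variance is $\sigma_1^2+o(1)$. By (S2), the conditional law of $Z_k$ approaches $\mathcal N(0,\sigma_1^2)$ as $k$ and $N_{i,k}$ grow. Its second moment is bounded by (S1). So we can choose $N_0$ and $k_1$ such that
$$\mathbb E[Z_k^+\mid\mathcal F_k]\le\sigma_1/\sqrt{2\pi}+\delta$$
in every clean epoch with $N_{i,k}>N_0$.

*Step 3: upper bound.* In clean epochs, put
$$a_k=\frac{Z_k^+\,\mathbf 1\{N_{i,k}>N_0\}}{\Delta_i-2\delta},\qquad b_k=1+\frac{\sqrt{N_0}\,Z_k^++W_k}{\Delta_i-2\delta}.$$
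In other epochs, put $a_k=b_k=0$. For $k\ge J'$, (8) gives $N_{i,k+1}\le N_{i,k}+a_k\sqrt{N_{i,k}}+b_k$. Hence, for any $a,b\ge0$,
$$\sqrt{N_{i,k}}\le\sqrt b+a\quad\Longrightarrow\quad\sqrt{N_{i,k+1}}\le\sqrt{b+b_k}+a+a_k/2.$$
Induction from $J'$ yields
$$\sqrt{N_i(n)}\le\Big(Ct_J+\sum_{k\le M}b_k\Big)^{1/2}+\frac12\sum_{k\le M}a_k.\tag{9}$$
This also holds when $J'>M$, since then $N_i(n)\le N_{i,J'}$.

We have $\mathbb Eb_k\le C$. The variables $a_k-\mathbb E[a_k\mid\mathcal F_k]$ are martingale differences with bounded second moments. If $q\rho<1$, Step 1 gives $\mathbb Et_J<\infty$. Taking $L^2$ norms in (9), we get
$$\sqrt{\mathbb EN_i(n)}\le\frac M2\cdot\frac{\sigma_1/\sqrt{2\pi}+\delta}{\Delta_i-2\delta}+C\sqrt M.$$
Since $\delta$ is arbitrary, $\limsup\mathbb EN_i(n)/M^2\le\sigma_1^2/(8\pi\Delta_i^2)$.

*Step 4: lower bound.* By (S1) and (S3), $\mathbb P(Z_k\ge c\mid\mathcal F_k)\ge c$ in clean epochs. The conditional Borel–Cantelli lemma shows that $Z_k\ge c$ infinitely often, almost surely. For large such $k$, arm $i$ starts with index at least $v_k+ct_k^{-1/6}$, so it is pulled before arm 1. Thus $N_{i,k}\to\infty$ almost surely.

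It follows that $Z_k$ converges in distribution to $\sigma_1\xi$, where $\xi\sim\mathcal N(0,1)$. For each $\delta$, (8) holds with probability tending to one. So $n_{i,k}/\sqrt{N_{i,k}}$ converges in distribution to $\sigma_1\xi^+/\Delta_i$. Consequently, $\sqrt{N_{i,k+1}}-\sqrt{N_{i,k}}$ converges in distribution to $\sigma_1\xi^+/(2\Delta_i)$. These increments are nonnegative, so Fatou's lemma gives
$$\sqrt{\mathbb EN_i(n)}\ge\mathbb E\sqrt{N_{i,M}}\ge(1-o(1))\frac{M\sigma_1}{2\Delta_i\sqrt{2\pi}}.$$
The two bounds match. Squaring, multiplying by $\Delta_i$ and summing over the arms proves (1). ∎

#### Proof of Theorem 2

Here $\rho=1/2$ and $M\sim\log_qn$, so the case $q<2$ follows from Theorem 1. Let $q\ge2$.

*Upper bound.* By (9) and $N_i(n)\le n$, we have $\mathbb EN_i(n)\le C\,\mathbb E\min\{t_J,n\}+CM^2$. Moreover,
$$\mathbb E\min\{t_J,n\}\le\sum_{k\le M+1}t_k\,\mathbb P(J\ge k)\le(q/2+o(1))^M=n^{1-\log_q2+o(1)}.$$

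*Lower bound.* Let $k=M$ and $k_0=\lceil k^{1/3}\rceil$. Let $A_{k_0}$ be the event that:

- all initial rewards of the arms other than arm 2 are below $\mu_2-k_0$;
- all rewards of arm 2 up to time $t_{k_0}$ are above $\mu_2-k_0$;
- the first $k_0-1$ shuffles leave the initial rewards of the other arms in place.

Since $t_{k_0}\le C^{k_0}$, Gaussian tail estimates give
$$\mathbb P(A_{k_0})\ge e^{-Ck_0^2}\,t_{k_0}^{-t_1k_0}=e^{-o(k)}.$$
On this event, only arm 2 is pulled in rounds $t_1+1,\dots,t_{k_0}$. So $m_{k_0}=\mu_2+o(1)$.

For $u\ge k_0$, let $A_{u+1}$ be the event that $A_u$ and $G_u$ hold and arm 1 is not pulled in epoch $u$. On $A_u$, we have $N_{1,u}=t_1/K$. We also have $m_u\ge\mu_2-o(1)$, by the remark after (6). Hence all but an $o(1)$ fraction of past pulls are on arms with mean $\mu_2$.

If the pool is typical, it is then within $o(1)$ in Kolmogorov distance of a mixture of Gaussians centered at $\mu_2$. This mixture is symmetric, and its density is bounded by a constant. The hand of arm 1 has a fixed size, so its average is below $m_u-t_u^{-1/4}$ with conditional probability at least $1/2-o(1)$. If this happens and $G_u$ holds, Lemma 7 shows that arm 1 is not pulled. Thus, uniformly in $u\ge k_0$,
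$$\mathbb P(A_{u+1})\ge(1/2-o(1))\,\mathbb P(A_u)-2\,\mathbb P(G_u^c).$$
By (6), $\mathbb P(A_k)\ge2^{-k-o(k)}$. On $A_k$, the regret is at least $\Delta_2(t_k-t_1)\ge cn$. Therefore $R(n)\ge n^{1-\log_q2-o(1)}$. ∎

#### Proof of Theorem 3

Rescale so that $B=1$. We take $C_0$ large enough that $\beta$ exceeds all absolute constants that occur below. If $n\le t_1$, then $R(n)\le\sqrt{t_1n}\le H\sqrt n$, which suffices.

Otherwise, run the algorithm until time $T=t_{M+1}\le2n$. The failure event of Lemma 5 contributes $O(1)$ to $R(n)$, so we work outside it. Put $Q=\hat R(T)+H\sqrt T$, and note that $ht_k\le\ell_k\le2ht_k$.

For each arm $r\ge2$, let $k_r$ be the last $k\le M+1$ with $m_k\le\mu_r+H/\sqrt{t_k}$. It exists because $H\ge\sqrt{t_1}$. Write $\tau_r=t_{k_r}$ and $A_r=N_r(\tau_r)$. Then
$$\Delta_r\tau_r=\hat R(\tau_r)+\tau_r(m_{k_r}-\mu_r)\le Q.$$

*Pulls after $\tau_r$.* Let $X=\sum_{r\ge2}\Delta_r(N_r(T)-A_r)$. The pulls of arm $r$ in epoch $k_r$ contribute at most $2h\Delta_r\tau_r\le2hQ$ to $X$. For $k>k_r$, we have $m_k-\mu_r>H/\sqrt{t_k}$, and so
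$$\Delta_r=(m_k-\mu_r)+\frac{\hat R(t_k)}{t_k}\le(m_k-\mu_r)\Big(1+\frac{\hat R(T)}{H\sqrt{t_k}}\Big).$$
By Lemma 5(a), all arms with $k_r<k$ together contribute at most $\beta^4\sqrt K\,Q/H$ in epoch $k$. Since $M\le\beta/h$,
$$X\le2KhQ+\frac Q{\beta K}\le\frac Q{8K}.\tag{10}$$

*Pulls up to $\tau_r$.* The definition of $k_r$ gives $\sum_jN_j(\tau_r)(\mu_j-\mu_r)\le H\sqrt T$. Since $N_i(\tau_r)\le N_i(T)$ and $\mu_r-\mu_i\le\Delta_i$, it follows that
$$\sum_{j<r}N_j(\tau_r)(\mu_j-\mu_r)\le\sum_{i>r}A_i(\mu_r-\mu_i)+X+H\sqrt T.$$

Consider an arm $j<r$. If $\mu_j-\mu_r\ge2H/\sqrt{\tau_r}$, Lemma 5(b) applies at time $\tau_r$ and gives
$$A_r(\mu_j-\mu_r)\le N_j(\tau_r)(\mu_j-\mu_r)+\frac Q{8K^2}.$$
Otherwise, $A_r(\mu_j-\mu_r)\le2HA_r/\sqrt{\tau_r}$. Combining these bounds,
$$\sum_{j<r}A_r(\mu_j-\mu_r)-\sum_{i>r}A_i(\mu_r-\mu_i)\le X+H\sqrt T+\frac Q{8K}+\frac{2KHA_r}{\sqrt{\tau_r}}.\tag{11}$$

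Now sum (11) over $r=2,\dots,K$. On the left, each pair of suboptimal arms appears once with each sign and cancels. What remains is $\sum_rA_r\Delta_r=\hat R(T)-X$. On the right,
$$\sum_r\frac{A_r}{\sqrt{\tau_r}}\le\sum_{s\le T}s^{-1/2}\le2\sqrt T,$$
because each pull counted in $A_r$ occurs in its own round $s\le\tau_r$. With (10), we obtain $\hat R(T)\le Q/4+5KH\sqrt T$. Hence $\hat R(T)\le7KH\sqrt T$. Finally, $KH=1024\beta^{12}K^{13/2}$. ∎

### A.3 Proof of Lemma 4

Fix $\delta\in(0,1-\rho)$ and a large $k$. We consider the epochs $u$ with $k_0\le u<k$, and all $o(1)$ terms are uniform over them. The *share* of arm $i$ in epoch $u$ is $N_{i,u}/t_u$. Write $h_u=\ell_u/t_{u+1}$, so that $h_u\ge k^{-1/5}$.

Call epoch $u$ *pure at level $a$* if the arms with mean $a$ have total share at least $1-k^{-1/2}$. Call it *eligible* if it is pure at a level $a<\mu_1$ and its pool is typical. Eligibility is determined by $\mathcal F_u$.

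*Step 1: a stall makes almost all epochs eligible.* Suppose that $G_u$ holds for all $u\ge k_0$. Let
$$V_u=\frac1{t_u}\sum_iN_{i,u}(\mu_i-m_u)^2.$$
A sum of squares is smallest about its own mean, so
$$t_{u+1}V_{u+1}\le t_uV_u+\sum_in_{i,u}(\mu_i-m_u)^2.$$
By (2), $\sum_in_{i,u}|\mu_i-m_u|=t_{u+1}(m_{u+1}-m_u)+2L_u$. Hence
$$V_{u+1}\le(1-h_u)V_u+\Delta_K\big(m_{u+1}-m_u+2L_u/t_{u+1}\big).$$
Summing over $u$ and using Lemma 7 gives $\sum_{u\ge k_0}h_uV_u\le C$.

Let $g$ be the smallest distance between distinct means. Every mean other than the one nearest to $m_u$ is at least $g/2$ away from $m_u$. So an epoch that is not pure has $V_u\ge g^2k^{-1/2}/4$. There are at most $Ck^{7/10}$ such epochs.

If some epoch is pure at level $\mu_1$, then $m_k\ge\mu_1-o(1)$ by the remark after (6). Therefore, if $m_k<\mu_1-\Delta_2/4$, at least
$$k'=k-k_0-\lceil Ck^{7/10}\rceil$$
epochs are eligible.

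*Step 2: hits are rare on every path.* Call an arm *heavy* if its share is at least $k^{-1/3}$. For a constant $N_0$ chosen below, call epoch $u$ a *hit* if either of the following holds:

- $N_{1,u}\le N_0$ and arm 1 is pulled in the epoch;
- no heavy arm is pulled in the epoch.

There are at most $N_0$ hits of the first kind. In a hit of the second kind, the share of some arm rises from below $k^{-1/3}$ to at least $h_u/K\ge k^{-1/5}/K$. A share falls by at most a constant factor per epoch, so the same arm cannot do this again for $c\log k$ epochs. Thus there are always at most $b=\lceil Ck/\log k\rceil$ hits.

*Step 3: eligible epochs are often hits.* We show that an eligible epoch is a hit with conditional probability at least $1-\rho-\delta$. In such an epoch, $N_1\le k^{-1/2}t_u$ and $v_u=a+o(1)$, where $a\le\mu_2$.

Suppose first that $N_1>N_0$. By (S2), we can choose $\varepsilon\le\Delta_2/4$ small, and then $N_0$ large, such that
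$$\mathbb P\big(\hat\mu_1>v_u+2\varepsilon/\sqrt{N_1}\mid\mathcal F_u\big)\ge1/2-\delta/3.$$
Put $z=v_u+\varepsilon/\sqrt{N_1}$, so that $z\le\mu_1-\Delta_2/2$. On the displayed event, (3) gives
$$(N_1+r)(U_1(r)-z)\ge\varepsilon\sqrt{N_0}+r\Delta_2/2+S_1(r).$$
The infimum of $r\Delta_2/2+S_1(r)$ over $r\ge0$ is almost surely finite and has a fixed law. After increasing $N_0$, the index of arm 1 stays above $z$ throughout the epoch with probability at least $1/2-2\delta/3\ge1-\rho-2\delta/3$.

Suppose next that $N_1\le N_0$. Choose $\varepsilon'>0$ such that the average of $N\le N_0$ i.i.d. draws from any mixture of arms with mean $a$ exceeds $a+2\varepsilon'$ with probability at least $1-\rho-\delta/3$. One $\varepsilon'$ works for all mixtures, because there are only finitely many tuples of at most $N_0$ arms.

The pool is within $o(1)$ of such a mixture in Kolmogorov distance, and this distance is subadditive under convolution. Sampling with and without replacement differ by at most $N_0^2/t_u$ in total variation. So, with $z=v_u+\varepsilon'$, we have $\hat\mu_1>z$ with probability at least $1-\rho-2\delta/3$. In that case, either arm 1 is pulled, which is a hit, or its index stays above $z$.

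In both cases, Chebyshev's inequality gives, for every heavy arm $i$,
$$\mathbb P(\hat\mu_i>z\mid\mathcal F_u)\le\frac C{N_i(z-v_u)^2}\le\frac{CN_1}{N_i}\le Ck^{-1/6}.$$
If all heavy arms start at or below $z$ and the index of arm 1 stays above $z$, then no heavy arm is pulled. This proves the claim of Step 3.

*Step 4: counting.* Any prescribed $k'-b$ of the first $k'$ eligible epochs all occur and fail to be hits with probability at most $(\rho+\delta)^{k'-b}$. By Steps 1 and 2 and (6),
$$\mathbb P(m_k<\mu_1-\Delta_2/4)\le\binom{k'}b(\rho+\delta)^{k'-b}+e^{-k^2}=(\rho+\delta)^ke^{o(k)}.$$
Since $\delta$ is arbitrary, the lemma follows. ∎

### A.4 Proof of Lemma 5

Set $\delta=1/(32K^2)$ and $\theta=1/(K\beta^5)$, so that $h=\delta^2/\beta^6$.

*Step 1: concentration.* Call a population *spread* if its range is at most $C_1\sqrt{\log n}$ and its standard deviation is at least $1/(2\kappa)$. Here $C_1$ is a large absolute constant, fixed before $C_0$. Let $E$ be the event that, for every $k\le M$:

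- epoch $k$ is $\beta$-good;
- the pool at time $t_k$ is spread;
- the union of any two hands dealt in shuffle $k$ is spread.

We claim that $\mathbb P(E^c)\le C/n$. Sub-Gaussian tail bounds control the range, the sums $S_i(r)$ and the martingale $t_k(v_k-m_k)$. Then (S1) gives the middle bound in (4). Every arm has at least $\beta^6$ pulls. So the first two moments of the pool about $\mu_1$ are within $C\log^{3/2}(n)/\beta^3$ of those of the mixture $\sum_i(N_i/t_k)P_i$. By (S1), the same holds for every hand. This mixture has variance at least $\kappa^{-2}$, which gives the required standard deviations. Each bound fails with probability at most $n^{-6}$ for suitable constants, and a union bound proves the claim.

For a sample of size $N$ from a spread population of size at least $2N$, (S2) gives
$$\sup_y|\mathbb P(Z\le y)-\Phi(y/s')|\le\beta/\sqrt N\quad\text{for some }s'\ge10/\beta,\tag{12}$$
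where $\Phi$ is the standard normal distribution function.

*Step 2: above-average arms keep a share.* We show that, outside an event of probability $C/n$, for all arms $j$ and all $k\le M+1$,
$$\mu_j\ge m_u\ \text{ for all }u<k\text{ with }t_u\ge t_k/2\quad\Longrightarrow\quad N_{j,k}\ge\theta t_k/2.\tag{13}$$

Let $w=\lceil1/(4h)\rceil$. Time grows by a factor of less than two over $w$ epochs. If $k\le w$, the initial pulls therefore suffice. Otherwise, suppose that $E$ holds and (13) fails. In each of the $w$ epochs $u$ preceding $k$, we then have $\mu_j\ge m_u$ and $N_{j,u}<\theta t_u$.

Call such an epoch *lucky* if $\hat\mu_j\ge v_u+3/(\beta\sqrt{N_j})$. Whenever the pool is spread and $N_j<\theta t_u$, this has conditional probability at least $1/3$, by (12). By Azuma's inequality, we may assume that at least $w/6$ of the $w$ epochs are lucky. The exceptional probability is $e^{-cw}$ for each pair $(j,k)$.

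In a lucky epoch, (4) gives $\hat\mu_j\ge m_u+2/(\beta\sqrt{N_j})$. By (3),
$$U_j(r)\ge m_u+\frac1{2\beta\sqrt{N_j}}\qquad\text{for }r\le\min\{N_j/\beta^4,\ell_u\}.$$
There are now two possibilities.

The first is that arm $j$ is pulled more than $N_j/\beta^4$ times. Its count then grows by a factor of at least $1+\beta^{-4}$. This can happen at most $2\beta^4\log(2n)\le\beta^5$ times.

The second is that the displayed bound holds throughout the epoch. Let $t=t_{k-w}$. By (4), every arm $i$ pulled in the epoch starts it with $N_i\le4\beta^4N_j\le8t/(K\beta)$. Over all epochs of this kind, each arm receives at most $8t/(K\beta)+4ht$ pulls. Each epoch has at least $ht$ rounds, so there are at most $8/(\beta h)+4K$ of them.

Since $\beta^5+8/(\beta h)+4K<w/6$, we reach a contradiction. This proves (13).

*Step 3: proof of (a).* Arm 1 always satisfies the hypothesis of (13). Lemma 6 with $j=1$ and $x=0$ gives
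$$L_k\le10\beta^{7/2}\sqrt{Kt_k}\le\beta^4\sqrt{Kt_k}.$$
By (2) and the geometric growth of $t_k$, we also get
$$m_k\ge m_u-\frac{4\beta^4}h\sqrt{K/t_u}\qquad\text{for all }u\le k\le M+1.\tag{14}$$

*Step 4: comparing two arms in one epoch.* Fix arms $i\ne j$ and an epoch $u$ in which
$$N_j\le N_i\qquad\text{and}\qquad\mu_j-m_u\ge\frac{2\beta^3}{\delta\sqrt{N_j}}.\tag{15}$$
Let $x=\delta/(\beta\sqrt{N_j})$ and $z=\hat\mu_j-x$. On $E$, we have $\mu_j-z\ge\beta^3/(\delta\sqrt{N_j})$. So, for all $r\le\ell_u$,
$$(N_j+r)(U_j(r)-z)\ge N_jx+\frac{r\beta^3}{\delta\sqrt{N_j}}-\beta\sqrt r\ge\frac34N_jx>0.$$
Thus the index of arm $j$ stays above $\hat\mu_j-x$.

Condition on $\mathcal F_u$, on the hands of the other $K-2$ arms, and on their reward sequences. Imagine running greedy on those arms alone for $\ell_u$ rounds. Let $f(y)$ be the number of rounds that remain when their top index is first at most $y$. Put $f(y)=0$ if this never happens, and put $f\equiv\ell_u$ if $K=2$. The function $f$ is nondecreasing, with values in $[0,\ell_u]$.

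In the actual epoch, the other arms are pulled in the same order as in this imagined run. This has two consequences:

- We always have $n_i+n_j\le f(\max\{\hat\mu_i,\hat\mu_j\})$.
- If the index of arm $j$ stays above some $y\ge\hat\mu_i$, then $n_i=0$ and $n_j\ge f(y)$.

Let $\bar y$ be the average of the rewards left for arms $i$ and $j$, and let $D=\hat\mu_j-\bar y$. Then $\hat\mu_i=\bar y-(N_j/N_i)D$. Define the nondecreasing function $\phi(y)=f(\bar y+y)\mathbf 1\{y\ge0\}$. On $E$,
$$n_i-n_j\le\phi(-D)-\phi(D-x)+\ell_u\mathbf 1\{0\le D<x\}.\tag{16}$$
For $D<0$, this follows from the first consequence and $N_j\le N_i$. For $D\ge x$, it follows from the second, with $y=\hat\mu_j-x$. For $0\le D<x$, it is trivial.

Let $X_u$ be the right-hand side of (16) if (15) holds and the union of the two hands is spread. Otherwise, let $X_u=0$. Both conditions are determined by our conditioning. Under it, the hand of arm $j$ is a uniform sample of at most half of the union.

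By (12), the laws of $-D$ and $D-x$ are within $2\beta/\sqrt{N_j}+\delta/25$ in Kolmogorov distance. The same quantity bounds $\mathbb P(0\le D<x)$. Since $\phi$ is monotone and $N_j\ge1/h$,
$$\mathbb E[X_u\mid\mathcal F_u]\le\ell_u\big(4\beta/\sqrt{N_j}+2\delta/25\big)\le\delta\ell_u.$$
Also $|X_u|\le2\ell_u$ and $\sum_{u<k}\ell_u^2\le2ht_k^2$. By Azuma's inequality and a union bound, outside an event of probability $C/n$,
$$\sum_{k'<u<k}X_u\le\delta t_k+Ct_k\sqrt{h\log n}\le2\delta t_k\tag{17}$$
for all pairs of arms and all $k'\le k\le M+1$.

*Step 5: proof of (b).* Suppose that $\mu_j\ge m_k+H/\sqrt{t_k}$, and let $i\ne j$. By (14), every $u\le k$ with $t_u\ge\delta t_k/2$ satisfies $\mu_j-m_u\ge H/(2\sqrt{t_k})$. By (13), every $u\le k$ with $t_u\ge\delta t_k$ therefore has $N_{j,u}\ge\theta\delta t_k/2$. For these $u$,
$$\frac{2\beta^3}{\delta\sqrt{N_{j,u}}}\le\frac{16\beta^{11/2}K^{3/2}}{\delta\sqrt{t_k}}\le\frac H{2\sqrt{t_k}},$$
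so the second condition in (15) holds.

Let $k'$ be the last index at most $k$ such that $N_{i,k'}\le N_{j,k'}$ or $t_{k'}<\delta t_k$. It exists because all counts are equal at time $t_1$. At time $t_{k'}$, the difference $N_i-N_j$ is at most $\delta t_k$. If $k'<k$, epoch $k'$ adds at most $2ht_k\le\delta t_k$ to it. All epochs strictly between $k'$ and $k$ satisfy (15), so by (16) and (17) they add at most $2\delta t_k$. Hence
$$N_{i,k}-N_{j,k}\le4\delta t_k=\frac{t_k}{8K^2}.\qquad∎$$
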